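# SPLINES ARE THE ONLY FILTERS WITH BESSEL K FORM RESPONSES IN SCALE-INVARIANT POISSON MODELS OF SMOOTH COMPACT OBJECTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines which filters can have a Bessel K form (BKF) response when the image is a scale-invariant Poisson sum of compactly supported objects with Gaussian amplitudes. For smooth objects, they are exactly the splines: the filters that some nonzero homogeneous differential operator maps to a distribution with finite support. Every other filter has a response with an infinitely differentiable density. For compactly supported multiresolution wavelets, and for smooth filters, the objects need not be smooth. Conversely, for every spline filter and all BKF parameters, we construct a model in which the response has exactly that law. Consequently, among compactly supported orthonormal multiresolution systems on the line and their tensor products, only the Haar system can have a BKF sub-band, or a term-by-term MAP rule that thresholds, in such a model.

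## 1. INTRODUCTION

Bayesian wavelet denoisers start from a prior for the detail coefficients. Boubchir and Fadili [1, 2] proposed the BKF law for this purpose. In [1] they combine it with scale invariance to obtain Besov regularity, and derive a MAP thresholding rule for shape parameters $p\le1$. The sharp peak of the prior is essential, because a MAP rule thresholds only if the prior is not smooth at the origin [3, 4].

The BKF law is justified in [1] by the transported generator model of Grenander and Srivastava [5], in which an image is a sum of randomly placed objects with Gaussian amplitudes. A filter response is then a Gaussian scale mixture. It is BKF when its conditional variance is Gamma distributed, but the Gamma law is a modelling assumption in [5].

The scale-invariant version of this model is the random wavelet expansion of Mumford and Gidas [6]; see also [7, 8]. They pointed out a difficulty: infinitely many small objects tend to make the marginals smooth, unlike the histograms of real images. The argument for the prior thus rests on three hypotheses, namely objects, scale invariance and BKF marginals, whose compatibility is in doubt.

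We show that their compatibility depends on the filter. Our first contribution is a necessary condition. If the objects are smooth, or the filter is smooth, or the filter is a compactly supported multiresolution wavelet, then a non-smooth marginal forces the filter to be a spline. It also forces an explicit algebraic condition on the objects. Our second contribution is to show that this condition is sufficient when the intensity is finite and a moment condition holds. For smooth objects and compactly supported filters, we also compute the shape parameter from the knots. Our third contribution is to realize every BKF law exactly, for every spline filter, with smooth objects. To our knowledge, neither this characterization nor this construction has appeared before.

## 2. THE SCALE-INVARIANT OBJECT MODEL

Fix $d\ge1$ and $H\in[0,1)$. Let $B$ be the open unit ball of $\mathbb R^d$, and let $\mu(dx,dr)=r^{-d-1}dx\,dr$ on $\mathbb R^d\times(0,\infty)$.

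A *filter* is a nonzero real function $\psi\in L^1\cap L^2$ such that, for some $\delta>0$,
$$|\hat\psi(\xi)|\le C\min(|\xi|,|\xi|^{-\delta}).$$
Haar, Daubechies and Meyer wavelets are filters, as are derivatives of Gaussians. A *generator* is a nonzero real $g\in L^2$ supported in $\bar B$.

**Definition 1.** A *model* is a nonzero $\sigma$-finite measure $\nu$ on generators such that
$$\int\|g\|_H^2\,\nu(dg)<\infty,\qquad \|g\|_H^2=\int|\xi|^{2H}|\hat g(\xi)|^2d\xi .$$
The associated image is
$$X=\sum_i a_i\,r_i^H\,g_i\big((\cdot-x_i)/r_i\big),\tag{1}$$
where $(g_i,x_i,r_i)$ is a Poisson process of intensity $\nu\otimes\mu$, and the $a_i$ are independent standard normal variables, independent of that process.

The response of $\psi$ to one object is
$$W_g(x,r)=r^H\!\int g\big((y-x)/r\big)\psi(y)\,dy=r^{H+d}F_g(x,r),\qquad F_g(x,r)=\int g(z)\psi(x+rz)\,dz .$$
It is continuous, and
$$|W_g(x,r)|\le r^{H+d/2}\|g\|_{L^2}\|\psi\|_{L^2}.\tag{2}$$
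Plancherel's formula gives
$$r^{-d}\int W_g(x,r)^2dx=(2\pi)^{-d}r^{2H}\int|\hat g(\xi)|^2|\hat\psi(\xi/r)|^2d\xi .\tag{3}$$
Hence $\int W_g^2\,d\mu\le C\|g\|_H^2$, and $X(\psi)=\sum_i a_iW_{g_i}(x_i,r_i)$ is well defined. Given the Poisson process, it is Gaussian with variance $\sum_iW_{g_i}(x_i,r_i)^2$. Its characteristic function is $e^{-\Psi(t)}$, where
$$\Psi(t)=\iint\big(1-e^{-t^2W_g^2/2}\big)\,d\mu\,\nu(dg).\tag{4}$$

The image is stationary, infinitely divisible and self-similar. Its response to $2^{jd/2}\psi(2^j\cdot-k)$ has the law of $2^{-j\beta}X(\psi)$, with $\beta=H+d/2$. This is the form of scaling assumed in [1]. The case $H=0$ is that of [6].

The next lemma is the Hartman–Wintner criterion [9], which is also necessary for these mixtures.

**Lemma 1.** *$X(\psi)$ has a $C^\infty$ density if and only if $\Psi(t)/\log t\to\infty$ as $t\to\infty$.*

*Proof.* Sufficiency follows by Fourier inversion. Conversely, let the density $f$ be smooth. As $\varepsilon\downarrow0$,
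$$\int t^{2k}e^{-\Psi(t)-\varepsilon t^2}dt\to2\pi(-1)^kf^{(2k)}(0).$$
Thus $t^{2k}e^{-\Psi(t)}$ is integrable. By (4), $e^{-\Psi}$ is nonincreasing on $(0,\infty)$, so it is $O(t^{-2k-1})$ for every $k$. ∎

## 3. BKF DISTRIBUTIONS AND SPLINE FILTERS

For $p,c>0$, the law $BKF(p,c)$ has characteristic function $(1+ct^2/2)^{-p}$. It is the Gaussian scale mixture whose variance is Gamma with shape $p$ and scale $c$. Its exponent satisfies $\Psi(t)\sim2p\log t$, so its density is never $C^\infty$.

**Definition 2.** Let $J_\psi$ be the ideal of real polynomials $P$ such that the distribution $P(\partial)\psi$ has finite support. The filter $\psi$ is a *spline* if $J_\psi$ contains a nonzero homogeneous polynomial.

This is the operator definition of a spline, as in [10], with derivatives of Dirac masses allowed. For $d=1$ it means that $\psi$ is piecewise polynomial with finitely many pieces. Since $J_\psi$ is finitely generated, the union of the supports of $P(\partial)\psi$ over $P\in J_\psi$ is a finite set $S$. Its points are the *knots*.

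Expand the Laplace transform of a generator into homogeneous polynomials:
$$\int g(z)e^{z\cdot\zeta}dz=\sum_{k\ge0}P_k^g(\zeta),\qquad P_k^g(\zeta)=\frac1{k!}\int g(z)(z\cdot\zeta)^kdz .$$
We call $g$ *adapted* to $\psi$ if every $P_k^g$ belongs to $J_\psi$. At least one $P_k^g$ is nonzero, so only splines have adapted generators.

**Definition 3.** The pair $(\nu,\psi)$ is *regular* if at least one of the following holds.

- **(a)** $\psi$ is a finite linear combination of the functions $\phi(2\cdot-k)$, $k\in\mathbb Z^d$, where $\phi\in L^2$ is compactly supported and is itself such a combination.
- **(b)** $\psi$ is $C^\infty$.
- **(c)** $\nu$-almost every generator is $C^\infty$.

In cases (a) and (b), the objects may have edges or fractal structure.

**Theorem 1.** *Let $\psi$ be a filter.*

1. *If $(\nu,\psi)$ is regular and $X(\psi)$ has no $C^\infty$ density, then $\nu$-almost every generator is adapted to $\psi$. In particular, $\psi$ is a spline.*
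2. *If $\psi$ is a spline and $p,c>0$, there is a model with finite $\nu$ and $C^\infty$ generators such that $X(\psi)\sim BKF(p,c)$.*

Thus, among regular pairs, a filter admits a BKF response if and only if it admits a non-smooth response, and this holds if and only if it is a spline.

Part 1 is proved in Section 4 and part 2 in Section 6. We use the following form of the Ehrenpreis–Malgrange division theorem; see [11] and [12, §7.6].

**Lemma 2.** *Let $\Omega\subset\mathbb R^d$ be open and convex, and let $Q_1,\dots,Q_n$ be polynomials. Let $g$ be a distribution with compact support in $\Omega$. Suppose its Laplace transform is a locally uniform limit on $\mathbb C^d$ of polynomials in the ideal $(Q_1,\dots,Q_n)$. Then $g=\sum_iQ_i(-\partial)h_i$, where the $h_i$ are distributions with compact support in $\Omega$. If $g$ is $C^\infty$, the $h_i$ can be chosen $C^\infty$.*

## 4. A NON-SMOOTH MARGINAL FORCES A SPLINE

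Fix a generator $g$ and drop it from the notation. By Hilbert's basis theorem, there is an $n$ such that $P_0,\dots,P_n$ generate the ideal of all the $P_k$. Put
$$u_k=P_k(\partial)\psi,\qquad Z=\bigcup_{k\le n}\operatorname{supp}u_k .$$
Then $g$ is adapted if and only if $Z$ is finite.

Wilczok [13] showed that the support of a nonzero wavelet transform has infinite Haar measure. We need a local, quantitative statement of this kind.

**Proposition 1.** *Assume (a), (b), or $g\in C^\infty$. There is $\kappa=\kappa(g,\psi)>0$ such that, for every open ball $U$ centred at a point of $Z$,*
$$\liminf_{\tau\downarrow0}\frac{\mu\{(x,r):x\in U,\ |W(x,r)|>\tau\}}{\log(1/\tau)}\ge\kappa .\tag{5}$$

The essential point is that $\kappa$ does not depend on $U$.

*Proof of Theorem 1, part 1.* Let $N_g(\tau)=\mu\{|W_g|>\tau\}$. By (4),
$$\Psi(t)\ge(1-e^{-1/2})\int N_g(1/t)\,\nu(dg).$$
By Lemma 1 and Fatou's lemma, $\liminf_{\tau\downarrow0}N_g(\tau)/\log(1/\tau)$ is finite for almost every $g$. If $Z$ contains $q$ points, then (5), applied to $q$ disjoint balls, bounds this limit below by $q\kappa$. Hence $Z$ is finite. ∎

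We now prove Proposition 1. For every test function $\varphi$ and every $k$, Taylor expansion of $\varphi$ gives
$$\int F(x,r)\varphi(x)\,dx=\sum_{i\le k}r^i\langle u_i,\varphi\rangle+O(r^{k+1}).\tag{6}$$
This also holds with any locally square-integrable function in place of $\psi$. Constants written $c_U$ are positive and may depend on $U$.

### 4.1. Smooth filters

Let $k\le n$ be the least index such that $u_k\not\equiv0$ on $U$. In case (b), $F(x,r)=r^k(u_k(x)+O(r))$ on $U$. Therefore $|W(x,r)|\ge c_Ur^{k+d+H}$ for small $r$ and for $x$ in a fixed open set. The measure in (5) grows at least like a positive power of $1/\tau$.

### 4.2. Multiresolution wavelets

Assume (a). Let $U'$ be the ball concentric with $U$ and of half its radius. Applying (6) with the least $k$ such that $u_k\not\equiv0$ on $U'$ gives, for small $r$,
$$\sup_{x\in U'}|F(x,r)|\ge c_Ur^n.\tag{7}$$

For each $j\ge1$, $\psi$ is a finite combination of the functions $\phi(2^j\cdot-k)$. Let $Q=[0,1]^d\times[\frac12,1]$. By compactness of the supports, all the functions
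$$(z,\rho)\mapsto F\big(2^{-j}(k+z),2^{-j}\rho\big),\qquad j\ge1,\ k\in\mathbb Z^d,$$
lie in one finite-dimensional subspace $E$ of $C(Q)$. The unit sphere of $E$ is equicontinuous. Hence there is $\eta>0$ such that
$$\mu\{(z,\rho)\in Q:|f|>\tfrac12\|f\|_\infty\}\ge\eta\qquad\text{for all }f\in E\setminus\{0\}.$$

The maps $(z,\rho)\mapsto(x+rz,r\rho)$ preserve $\mu$. By (7), for each large $j$, the set $U\times[2^{-j-1},2^{-j}]$ therefore contains a set of measure at least $\eta$ on which $|W|\ge c_U2^{-j(n+d+H)}$. Summing over $j$ gives (5), with $\kappa=\eta/((n+d+H)\log2)$.

### 4.3. Smooth objects and arbitrary filters

Here no finite-dimensional space is available. We replace it by a compact family, obtained by selecting a positive proportion of the scales. The weighted supremum over finer scales is in the spirit of Peetre's maximal function, as used in [14].

For a vector of distributions $v=(v_0,\dots,v_n)$, set
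$$T_{x,r}v=\big(r^kv_k(x+r\,\cdot)\big)_{k\le n}.$$
With $M=n+d+2$, define
$$\|v\|=\max_k\sup\{|\langle v_k,\varphi\rangle|:\varphi\in C_c^\infty(B),\ \|\varphi\|_{C^M}\le1\}.$$
By Lemma 2, $g=\sum_{k\le n}P_k(-\partial)h_k$ with $h_k\in C_c^\infty(2B)$. Put
$$\Phi_v(z,\rho)=\sum_{k\le n}\rho^k\langle v_k(z+\rho\,\cdot),h_k\rangle,\qquad z\in B,\ 0<\rho\le1 .$$
If $v=(P_k(\partial)f)_{k\le n}$, then $\Phi_v(z,\rho)=\int g(y)f(z+\rho y)\,dy$.

**Lemma 3.** *Let $\mathcal K$ be the set of vectors $v=(P_k(\partial)f)_{k\le n}$, with $f\in L^2_{\rm loc}$, such that*
$$\|v\|=1,\qquad\|T_{z,2^{-i}}v\|\le4\cdot2^{di}\quad(|z|\le4,\ i=0,1,\dots).$$
*There is $\eta\in(0,1)$ such that every $v\in\mathcal K$ satisfies*
$$\mu\{(z,\rho)\in B\times[\eta,1]:|\Phi_v|>\eta\}\ge\eta .$$

*Proof.* Choose $\theta\in C_c^\infty(B)$ with integral one and vanishing moments of orders $1,\dots,M-2$. Write $\theta_{(i)}=2^{di}\theta(2^i\cdot)$, and likewise for other functions. By Lemma 2,
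$$\theta_{(1)}-\theta=\sum_{|\alpha|=M-1}\partial^\alpha\theta^\alpha,\qquad\theta^\alpha\in C_c^\infty(B).$$
For $\varphi\in C_c^\infty(4B)$, telescoping gives
$$\varphi=\varphi*\theta+\sum_{i\ge0}2^{-i(M-1)}\sum_{|\alpha|=M-1}\partial^\alpha\varphi*\theta^\alpha_{(i)} .$$
For $v\in\mathcal K$ and $|y|\le4$, we have $|\langle v_k,\theta^\alpha_{(i)}(\cdot-y)\rangle|\le C2^{i(n+d)}$. Since $M-1>n+d$, it follows that
$$|\langle v_k,\varphi\rangle|\le C\|\varphi\|_{C^{M-1}}.$$
By the Arzelà–Ascoli theorem, every sequence in $\mathcal K$ has a subsequence that converges both as distributions on $4B$ and for $\|\cdot\|$.

Suppose the lemma is false. Take $v^i\in\mathcal K$ violating it for $\eta=1/i$, and pass to such a limit $v$. Then $\|v\|=1$, and $\Phi_{v^i}\to\Phi_v$ pointwise. Fatou's lemma gives $\Phi_v=0$ almost everywhere, and hence everywhere by continuity.

Fix $\varphi\in C_c^\infty(B)$ and $k\le n$. The function
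$$\rho\mapsto\int\Phi_v(z,\rho)\varphi(z)\,dz=\sum_{l\le n}\rho^l\Big\langle v_l,\int h_l(y)\varphi(\cdot-\rho y)\,dy\Big\rangle$$
is smooth at zero. Its $k$th Taylor coefficient depends continuously on the distribution $v$. For $v^i$, that coefficient is $\langle v_k^i,\varphi\rangle$, by (6). For $v$ it is therefore $\langle v_k,\varphi\rangle$. Since $\Phi_v=0$, we obtain $v=0$ on $B$, contradicting $\|v\|=1$. ∎

*Proof of Proposition 1 for smooth $g$.* Let $u=(u_0,\dots,u_n)$ and $A(x,r)=\|T_{x,r}u\|$. We have
$$A(x,r)\le Cr^{-d/2},\qquad A(x,r)\le C_1\sup_{|y-x|\le r}A(y,r/2).\tag{8}$$
The first bound follows from $\psi\in L^2$ and $M\ge n$. The second follows from a fixed partition of unity, with $C_1\ge1$ independent of $U$.

Set
$$\omega(x)=\operatorname{dist}(x,U^c)^{2n+d},\qquad A_j=\sup_x\omega(x)A(x,2^{-j}).$$
Some $u_k$ is nonzero near the centre of $U$, and its mollifications converge to it as distributions. Their suprema there are thus bounded below. Together with (8), this gives, for large $j$,
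$$c_U2^{-jn}\le A_j\le c_U^{-1}2^{jd/2}.\tag{9}$$

Choose $x_j$ with $\omega(x_j)A(x_j,2^{-j})\ge A_j/2$. By (8) and (9), $\operatorname{dist}(x_j,U^c)\ge c_U2^{-j/2}$. Hence, for $j\ge j_0(U)$,
$$\omega(y)\ge\omega(x_j)/2\qquad\text{whenever }|y-x_j|\le4\cdot2^{-j}.\tag{10}$$
In particular, (8) gives $A_j\le4C_1A_{j+1}$.

Let $A_j^*=\max_{i\ge j}2^{-di}A_i$, and call $j$ *good* if $A_j^*=2^{-dj}A_j$. If $j$ is not good, then $A_j^*=A_{j+1}^*$. If $j\ge j_0$ is good, then $A_j^*\le C_2A_{j+1}^*$, where $C_2=2^{d+2}C_1$. But (9) gives $A_J^*\le c_U^{-1}2^{-dJ/2}$. The number of good indices in $[j_0,J)$ is therefore at least
$$\frac{d\log2}{2\log C_2}\,J-O_U(1).\tag{11}$$

For a good $j$, we have $A_{j+i}\le2^{di}A_j$ for all $i\ge0$. By (10),
$$T_{x_j,2^{-j}}u\big/A(x_j,2^{-j})\in\mathcal K .$$
Lemma 3 and (9) now give a subset of $U\times[\eta2^{-j},2^{-j}]$, of measure at least $\eta$, on which $|W|\ge c_U2^{-j(n+d+H)}$. Each point belongs to at most $1+\log_2(1/\eta)$ of these sets. Neither $\eta$ nor the slope in (11) depends on $U$. Summing over the good indices proves (5). ∎

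## 5. ADAPTED OBJECTS AND THE SHAPE PARAMETER

For a given model, the necessary condition of Theorem 1 has the following converse.

**Theorem 2.** *Suppose that $\nu$ is finite, that $\int\|g\|_{H'}^2\,\nu(dg)<\infty$ for some $H'\in(H,1]$, and that almost every generator is adapted to $\psi$.*

1. *We have $\Psi(t)=O(\log t)$, so $X(\psi)$ has no $C^\infty$ density.*
2. *Suppose also that $\psi$ is compactly supported, that the generators are $C^\infty$, and that $\int\|g\|_{C^1}^2\,\nu(dg)<\infty$. For $s\in S$, let $k_g(z)$ and $k_{g,s}(z)$ be the orders of vanishing at $0+$, possibly infinite, of*
$$\ell\mapsto\int g(z+\ell y)\psi(y)\,dy\qquad\text{and}\qquad r\mapsto\int g\Big(z+\frac{y-s}r\Big)\psi(y)\,dy .$$
*Then $\Psi(t)/\log t\to2p$, where*
$$p=\frac12\iint\Big(\frac1{k_g(z)-H}+\sum_{s\in S}\frac1{k_{g,s}(z)+H}\Big)\,dz\,\nu(dg).\tag{12}$$

In part 2, the characteristic function decays with the same exponent as that of a BKF law of shape $p$. The first term of (12) comes from large objects. The others come from small objects that cover a knot.

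*Proof.* Write $g=\sum_kP_k(-\partial)h_k$ by Lemma 2, with the $h_k$ supported in $2B$. As distributions in $x$,
$$r^{-H}W_g(x,r)=\sum_kr^k\big\langle u_k,h_k((\cdot-x)/r)\big\rangle .\tag{13}$$
Hence $W_g(x,r)=0$ when $\operatorname{dist}(x,S)\ge2r$. The scales $t^{-2/d}\le r\le t^{1/(H'-H)}$ therefore contribute $O(\log t)$ to (4).

The right side of (3) is at most $Cr^d\|g\|_{L^2}^2$ for $r\le1$, and at most $Cr^{2(H-H')}\|g\|_{H'}^2$ for $r\ge1$. Also $\|g\|_{L^2}\le C\|g\|_{H'}$, because $g$ is supported in $\bar B$. Using $1-e^{-x}\le x$, the remaining scales contribute $O(1)$. This proves part 1.

For part 2, choose $r_0$ so that the balls of radius $2r_0$ about the knots are disjoint.

For $r<r_0$, write $x=s-rz$ with $s\in S$ and $|z|<2$. Then $\mu=dz\,dr/r$. By (13), $r^{-H}W_g$ is a Laurent polynomial in $r$. By (2), it contains only positive powers. Thus $|W_g|\asymp r^{k_{g,s}(z)+H}$ as $r\to0$, unless it vanishes identically.

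For $r\ge r_0$, write $z=-x/r$ and $\ell=1/r$. Then $\mu=dz\,d\ell/\ell$, and only a bounded set of $z$ contributes. Since $\int\psi=0$, we have $|W_g|\le C\|g\|_{C^1}\ell^{1-H}$. As $\ell\to0$, either $|W_g|\asymp\ell^{k_g(z)-H}$, or $W_g$ decays faster than every power.

Finally, if $|f(\ell)|\asymp\ell^b$ at zero with $b>0$, then for fixed $\ell_0>0$,
$$\frac1{\log t}\int_0^{\ell_0}\big(1-e^{-t^2f(\ell)^2/2}\big)\frac{d\ell}\ell\to\frac1b .$$
The limit is zero if $f$ decays faster than every power. If $|f|\le K\ell^{b_0}$ with $b_0>0$, the expression is at most $C(1+\log_+K)$ for $t\ge e$. Dominated convergence gives (12). ∎

## 6. CONSTRUCTION OF EXACT BKF MARGINALS

We now prove part 2 of Theorem 1. Let $\psi$ be a spline. We first build a random generator whose response variance is nearly constant on a set of large $\mu$-measure. We then mix such generators so as to remove the error exactly.

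### 6.1. A generator with nearly constant response variance

**Proposition 2.** *There is a constant $C_0$ with the following property. For every $\varepsilon\in(0,1)$, there are a centred Gaussian $C^\infty$ generator $G$ and a number $\lambda\in(0,\varepsilon]$ such that:*

- *$\lambda\,\mathbb E\|G\|_H^2\le C_0$;*
- *the image of $\lambda\mu$, restricted to $\{\mathbb EW_G^2>0\}$, under the map $\log\mathbb EW_G^2$ is a measure $\pi=\pi'+\pi''$ on $(-\infty,0]$;*
- *$\pi'$ is a probability measure on $[-\varepsilon,0]$, and $\pi''$ is a positive measure with $\pi''([u,u+1])\le\varepsilon$ for all real $u$.*

*Proof.* **Step 1: reduction to the knots.** Choose a nonzero homogeneous $P\in J_\psi$, of degree $m$, and let $D=P(\partial)\psi$. Use the coordinates $z=-x/r$ and $\ell=1/r$, in which $\mu=dz\,d\ell/\ell$. For $h\in C_c^\infty$, the response to $P(-\partial)h$ is
$$\mathcal Wh(z,\ell)=\ell^{-H-m}\langle D,h(z+\ell\,\cdot)\rangle .$$
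Take $z=-\ell s$ with $s\in S$, prescribe the derivatives of $h$ at zero, and let $\ell\to\infty$. Then (2) shows that $D$ has order less than $m$.

Let $T$ be the lowest nonzero homogeneous term of $\zeta\mapsto\langle D,e^{y\cdot\zeta}\rangle$, and let $m'$ be its degree. Since $|\hat\psi(\xi)|\le C|\xi|$, we have $m'\ge m+1$. Put $\gamma=m'-m-H>0$.

Let $\chi(z)=\exp(-(1-|z|^2)^{-1/2})$ on $B$, extended by zero. Let $h_\alpha=c_0z^\alpha\chi$ for $|\alpha|\le m'$. By (3), we can choose $c_0$ so that $K=\sum_\alpha(\mathcal Wh_\alpha)^2$ has $\mu$-integral one. We shall use the bound
$$\sum_\alpha|T(\partial)h_\alpha(z)|^2\ge c_1\chi(z)^2,\qquad c_1>0.\tag{14}$$
To prove it, fix $z\in B$. The polynomial $T(\cdot-z)$ has bounded coefficients. Applying $T(\partial)$ to $T(\cdot-z)\chi$ at the point $z$ gives $\chi(z)\,T(\partial)T$, and $T(\partial)T$ is a positive constant. Cauchy–Schwarz now gives (14).

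**Step 2: the random object.** For large $L$, let $\Lambda=LB\times[e^{-L},1]$. These boxes play the role of Følner sets for the affine group. Let $\mathcal B_\alpha$ be independent Gaussian white noises with control measure $\mu$, and set
$$h(z)=\sum_\alpha\int_\Lambda\rho^{H+m}h_\alpha\big((z-y)/\rho\big)\,\mathcal B_\alpha(dy,d\rho).$$
All Sobolev norms of $h$ have finite expectation. So $h$ is almost surely smooth, with support in $(L+1)\bar B$. Its response variance is
$$w(z,\ell)=\mathbb E(\mathcal Wh)^2=\int_\Lambda K\Big(\frac{z-y}\rho,\frac\ell\rho\Big)\,\mu(dy,d\rho).$$
The substitution $(z',\ell')=((z-y)/\rho,\ell/\rho)$ turns $\mu(dy,d\rho)$ into $dz'\,d\ell'/\ell'$. Thus $w\le1$.

Choose $R>1$ so that the integral of $K$ over $\{|z'|\le R,\ 1/R\le\ell'\le R\}$ is at least $e^{-\varepsilon}$. Then $w\ge e^{-\varepsilon}$ on
$$\Pi=\{|z|\le L-R,\ Re^{-L}\le\ell\le1/R\},\qquad V:=\mu(\Pi)\sim|B|L^{d+1}.$$

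**Step 3: the complement of $\Pi$.** We claim that
$$\sup_u\ \mu\{(z,\ell)\notin\Pi:u\le\log w\le u+1\}=O(L^d\log L).\tag{15}$$
In this step, constants may depend on $R$, but not on $L$ or $u$. We call $d\ell/\ell$ logarithmic length. Note that $w(z,\ell)>0$ requires $|z+\ell s|\le L+1$ for some $s\in S$. There are four ranges of $\ell$.

*(i) $\ell\ge C_3L$.* For a large constant $C_3$, at most one knot $s$ contributes. Fix $s$ and $z'=z+\ell s$, with $|z'|\le L+1$. This change of variables preserves $\mu$. We have $w=\ell^{-2H}q(1/\ell)$, where $q$ is a polynomial of degree at most $2m$. Moreover $q(0)=0$, since $D$ has order less than $m$.

If $q\ne0$, factor it over $\mathbb C$. Discard the $\ell$ for which $1/\ell$ is within a factor two of the modulus of a nonzero root. They have logarithmic length at most $2m\log4$. Elsewhere, $\log w$ is within $2m\log2$ of a continuous piecewise affine function of $\log(1/\ell)$ whose slopes are at least one. Hence $\{\ell:u\le\log w\le u+1\}$ has bounded logarithmic length. This range contributes $O(L^d)$.

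*(ii) $1/R\le\ell\le C_3L$.* The whole set $\{w>0\}$ has measure $O(L^d\log L)$ in this range.

*(iii) $Re^{-L}\le\ell\le1/R$.* Outside $\Pi$, only the shell $L-R<|z|\le L+C$ contributes. This range gives $O(L^d)$.

*(iv) $\ell\le Re^{-L}$.* Points with $|z|\ge L+1$ and $w>0$ satisfy $|z|\le L+1+C\ell$. They have measure $O(L^{d-1})$.

Now let $|z|<L+1$, and put $b(z)^2=\mathbb E|T(\partial)h(z)|^2$. The derivatives of $h$ of order $m'+1$ have variance at most $Ce^{2(\gamma+1)L}$. Taylor's formula with integral remainder and Minkowski's inequality give
$$\big|\sqrt{w(z,\ell)}-\ell^\gamma b(z)\big|\le C_4\ell^{\gamma+1}e^{(\gamma+1)L}.\tag{16}$$
By (14),
$$b(z)^2\ge c_1\int_\Lambda\rho^{-2\gamma}\chi\big((z-y)/\rho\big)^2\,\mu(dy,d\rho).$$
For $|z|\le L-1$, this gives $b(z)\ge C^{-1}e^{\gamma L}$.

For $L-1<|z|<L+1$, put $\Delta=\min(1,L+1-|z|)$. Restrict the integral to $\rho\in[1-\Delta/4,1]$ and to $y$ within $\Delta/8$ of $(|z|-1+7\Delta/8)z/|z|$. These points lie in $\Lambda$ and satisfy $|z-y|/\rho\le1-\Delta/2$. Therefore
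$$b(z)^2\ge C^{-1}\Delta^{d+1}e^{-2\sqrt{2/\Delta}}.$$
Since $\Delta^{-1/2}$ is integrable at zero, the two lower bounds imply
$$\int_{|z|<L+1}\log_+\big(e^{\gamma L}/b(z)\big)\,dz=O(L^d).\tag{17}$$

For $\ell\le b(z)e^{-(\gamma+1)L}/(2C_4)$, (16) shows that $\sqrt w$ is within a factor two of $\ell^\gamma b(z)$. The condition $u\le\log w\le u+1$ then selects a bounded logarithmic length. The remaining $\ell\le Re^{-L}$ have logarithmic length at most $C+\log_+(e^{\gamma L}/b(z))$. By (17), this range contributes $O(L^d)$. This proves (15).

**Step 4: normalization.** Define
$$G(z)=(L+1)^{-H}\,(P(-\partial)h)\big((L+1)z\big),\qquad\lambda=(L+1)^d/V.$$
Then $G$ is supported in $\bar B$, and $\lambda\to0$ as $L\to\infty$. By scaling, $\pi$ is the image of $\mu/V$ under $\log w$. Let $\pi'$ be the part that comes from $\Pi$. By (15), $\pi''([u,u+1])=O(L^{-1}\log L)$ uniformly in $u$. Finally, the white-noise isometry gives
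$$\lambda\,\mathbb E\|G\|_H^2=\frac{|B|L^{d+1}}V\sum_\alpha\|P(-\partial)h_\alpha\|_H^2 .$$
Taking $L$ large completes the proof, with $C_0=2\sum_\alpha\|P(-\partial)h_\alpha\|_H^2$. ∎

### 6.2. Exact matching of the Gamma law

*Proof of Theorem 1, part 2.* On $(-\infty,0)$, let $f_0(u)=p(1-e^u)^{-1/2}$. We construct continuous functions $f_0\ge f_1\ge\cdots$, each with a positive infimum.

Given $f_{j-1}$, choose a continuous cutoff $\vartheta_j$ with values in $[0,1]$, compactly supported in $(-\infty,0)$ and equal to one on $[-j,-1/j]$. Put $b_j=\vartheta_jf_{j-1}/2$.

For the measures $\pi$ of Proposition 2, $b_j*\pi\to b_j$ uniformly as $\varepsilon\to0$. Indeed, $b_j*\pi'\to b_j$ by uniform continuity, and $\|b_j*\pi''\|_\infty=O(\varepsilon)$ by compactness of the support. We can therefore choose $(G_j,\lambda_j,\pi_j)$ with
$$\|b_j*\pi_j-b_j\|_\infty\le\tfrac14\inf f_{j-1},\qquad\lambda_j\int b_j\le2^{-j}.$$
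Set $f_j=f_{j-1}-b_j*\pi_j$. Then $f_{j-1}/4\le f_j\le f_{j-1}$ everywhere, and $f_j\le\frac34f_{j-1}$ on $[-j,-1/j]$. Hence $f_j\to0$ pointwise. Each convolution vanishes on $[0,\infty)$, so
$$\sum_{j\ge1}b_j*\pi_j=f_0\,\mathbf 1_{(-\infty,0)}.\tag{18}$$

Define
$$\nu=\sum_{j\ge1}\lambda_j\int b_j(u)\operatorname{Law}(e^{u/2}G_j)\,du .$$
This measure is finite and is carried by smooth generators. Since $\int e^u\pi_j(du)\ge e^{-1}$, (18) gives
$$\int\|g\|_H^2\,\nu(dg)\le C_0\sum_j\int e^ub_j(u)\,du\le eC_0\int_{-\infty}^0e^uf_0(u)\,du<\infty .$$
So $\nu$ is a model.

If $Y$ is centred Gaussian with variance $w$, then $\mathbb Ee^{-t^2Y^2/2}=(1+t^2w)^{-1/2}$. Thus (4) and (18) yield
$$\Psi(t)=p\int_0^1\Big(1-\frac1{\sqrt{1+t^2w}}\Big)\frac{dw}{w\sqrt{1-w}} .$$
Its derivative with respect to $t^2$ is
$$\frac p2\int_0^1(1+t^2w)^{-3/2}(1-w)^{-1/2}dw=\frac p{1+t^2}.$$
Hence $\Psi(t)=p\log(1+t^2)$. Multiplying all generators by $\sqrt{c/2}$ gives $BKF(p,c)$. ∎

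## 7. CONSEQUENCES FOR WAVELET DENOISING

### 7.1. Orthonormal wavelets

**Corollary 1.** *Consider a dyadic orthonormal multiresolution analysis on $\mathbb R$ with compactly supported scaling function $\phi$ and wavelet $\psi_1$, other than the Haar analysis. Let the filter $\psi$ be $\psi_1$ or one of the associated tensor-product wavelets. In every model, $X(\psi)$ has a $C^\infty$ density.*

*Proof.* Condition (a) holds, so it suffices to show that $\psi$ is not a spline. Suppose that $P(\partial)\psi$ has finite support, with $P\ne0$ homogeneous.

If $d\ge2$, write $\psi=f_1\otimes f_2$, where $f_1$ is $\phi$ or $\psi_1$, and write $P=\sum_k\zeta_1^kR_k(\zeta_2,\dots,\zeta_d)$. The nonzero $R_k$ have distinct degrees. By Fourier transformation, the corresponding distributions $R_k(\partial)f_2$ are linearly independent. Hence some derivative of $f_1$ has finite support. For $d=1$, this is immediate with $f_1=\psi_1$.

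If $\psi_1^{(k)}$ has finite support, so does $\phi^{(k)}$. Indeed, a nontrivial finite combination of integer shifts of $\phi^{(k)}$ is then supported in a finite set. Let $I$ be an open interval whose integer shifts avoid this set. The restrictions of $\phi^{(k)}$ to those shifts form a finitely supported sequence, annihilated by convolution with a nonzero finite sequence. They therefore vanish.

So $\phi$ is a compactly supported refinable piecewise polynomial. Lawton, Lee and Shen [15] proved that such a function, if its integer shifts form a Riesz sequence, is a multiple of a shifted cardinal B-spline. The shifts of a B-spline are orthogonal only in degree zero, which is the Haar case. ∎

### 7.2. The Haar wavelets

Let $\psi$ be one of the three Haar wavelets in the plane. Then $\partial_1\partial_2\psi$ has finite support. Near an interior point of a vertical edge, $P(\partial)\psi=P(\partial_1,0)\psi$, which vanishes only if $P(\zeta_1,0)\equiv0$. Horizontal edges give the symmetric condition. Hence $J_\psi=(\zeta_1\zeta_2)$. A generator is therefore adapted exactly when it integrates to zero along almost every horizontal and vertical line.

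For example, take $H=0$ and the single generator $\partial_1\partial_2\chi$, with intensity $\lambda$. The horizontal and vertical wavelets have six knots, with $k_g=1$ almost everywhere on $B$. The diagonal wavelet has nine knots, with $k_g=2$ almost everywhere on $B$. In all cases $k_{g,s}=2$ on $B$, and all orders are infinite outside $B$. Formula (12) gives
$$p_{\rm hor}=p_{\rm ver}=2\lambda|B|,\qquad p_{\rm diag}=\tfrac52\lambda|B| .$$

Some anisotropy of this kind is unavoidable.

**Corollary 2.** *Let $d\ge2$, let $\psi$ be compactly supported, and let $\nu$ be rotation invariant. If $(\nu,\psi)$ is regular, then $X(\psi)$ has a $C^\infty$ density.*

*Proof.* Otherwise, Theorem 1 and Fubini's theorem give a nonzero homogeneous $P$, of degree $k$, such that $P\circ O\in J_\psi$ for almost every rotation $O$. Averaging $(P\circ O)^2$ shows that $|\zeta|^{2k}\in J_\psi$. By ellipticity, $\psi$ is analytic outside a finite set. The complement of that set is connected and $\psi$ has compact support, so $\psi=0$. This is a contradiction. ∎

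### 7.3. MAP term-by-term denoising

Observe $y=X(\psi)+\epsilon$, where $\epsilon\sim N(0,\sigma^2)$ is independent of $X$, and use the true marginal law of $X(\psi)$ as the prior.

**Corollary 3.** *If $(\nu,\psi)$ is regular and $\psi$ is not a spline, then zero is not a local maximum of the posterior density for any $y\ne0$. If $\psi$ is a spline, there is a model with smooth generators whose MAP estimate is zero for all $y$ in a neighbourhood of zero.*

*Proof.* In the first case, the prior density $f$ is smooth and even, with $f(0)>0$. The log posterior therefore has derivative $y/\sigma^2\ne0$ at zero.

In the second case, apply Theorem 1 with $p=1$. The prior is then the Laplace law, and the MAP rule is soft thresholding at $\sigma^2\sqrt{2/c}$. ∎

## 8. CONCLUSION

In scale-invariant Poisson models with smooth compact objects and Gaussian amplitudes, the Gamma assumption behind the BKF prior can hold exactly if and only if the filter is a spline. For Daubechies wavelets other than Haar, including the one used in [1], it fails in every model of Definition 1, whether or not the objects are smooth. The exact marginal MAP rule then has no threshold.

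These results concern exact laws in the continuum, and they do not contradict a good BKF fit at finite resolution. Two cases are not treated here. The necessity theorem does not cover rough objects combined with a filter satisfying neither (a) nor (b). The construction prescribes the law for one filter, together with all its dilates and translates, but not for several orientations at once.
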